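# Technical Report: Failure of the Strong Converse for the MAC with Correlated Channel-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a three-user discrete memoryless multiple access channel (MAC), with correlated states known non-causally at the encoders, for which the strong converse fails. Some rates above its sum capacity are achievable with error probability asymptotically at most 1/2. A single bit, passed once per block between two encoders, makes these rates achievable with vanishing average error. Three is the least number of users for which this second effect can occur: with two users and any state distribution, a bounded number of bits does not change the capacity region. For any number of users with identical or independent states, neither do $o(n)$ bits. The strong converse for two users is left open.

## I. The Problem Setup

The channel has $K$ users and finite alphabets, and is specified by

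$$P(y|x_1,\dots,x_K,s_1,\dots,s_K)\quad\text{and}\quad P(s_1,\dots,s_K). \tag{1}$$

It is memoryless, the states are i.i.d. in time, and there is no feedback or cost constraint. Encoder $k$ maps its state sequence $S_k^n$ and its message $M_k\in\{0,1\}^{nR_k}$ to an input sequence. The messages are independent and uniform. One decoder estimates all of them from $Y^n$, with average error probability $P_e^{(n)}$. The capacity region is the closure of the set of rates for which $P_e^{(n)}\to0$ is possible. The *strong converse* holds if $P_e^{(n)}\to1$ for all codes with rates outside this region.

We also allow a *conference* [22]. Before transmission, the encoders take turns announcing bits to one another. Each bit is a function of the speaker's message, its state sequence and the earlier bits. The decoder does not hear the conference.

Philosof, Zamir and Erez [1] extended Gel'fand–Pinsker binning [2] to (1) with $K=2$. Binning is in general suboptimal [3], and no formula for the capacity region is known. We ask whether this region is a sharp threshold for reliability, and whether it is stable under negligible cooperation.

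The strong converse holds for the MAC without states [4], [5] and for a single user with non-causal state [6]. Kosut and Kliewer [7] related strong converses to the effect of adding a small link. Langberg and Effros [8] showed that one bit can increase the *maximal*-error capacity of a network, and left the average-error case open. For the two-user MAC without states, negligible cooperation gives no average-error gain, even through a facilitator that knows both messages [9].

Logarithms are to base 2, and $h$ is the binary entropy function.

## II. Main Result

**Theorem 1.** *There is a three-user channel (1), with $S_1,S_2$ independent and uniform on a finite abelian group and $S_3=S_1+S_2$, and there is a number $R^*$, such that:*

*(a) the sum capacity is strictly smaller than $R^*$;*

*(b) for every $R<R^*$, there are codes of rates $(R,0,0)$ with $\limsup P_e^{(n)}\le1/2$;*

*(c) for every $R<R^*$, the rates $(R,0,0)$ are achievable with $P_e^{(n)}\to0$ if encoder 1 may send one bit to encoder 3 before transmission.*

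The channel is designed so that, near rate $R^*$, encoder 1 must solve $x^2+x=bb'$ in a large field, where $b,b'$ are determined by its state. A solution exists about half of the time. The other two encoders prevent encoder 1 from altering $b$ and $b'$ on its own.

The use of a quadratic equation that is solvable half of the time was suggested by an example of Kaced and Romashchenko [10]. Field multiplication is reduced to symbol-wise multiplication as in Chudnovsky and Chudnovsky [11]. Our alphabets are very large, and we do not estimate the gap in (a).

### A. The channel

Let $\mathbb F=\mathbb F_{2^{32}}$ and $m=7000$. A *word* is an element of $\mathbb F^m$, identified with $32m$ bits. Words are multiplied entry by entry. A word *over* $\mathbb Z_4$ or $\mathbb Z_8$ has digits from that ring in place of bits. A bar denotes reduction modulo 2, and $[v]$ denotes the lift of a binary vector $v$ to the digits $0,1\in\mathbb Z_4$.

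There are 90 *types* $P_j,J_j$, $1\le j\le45$. Fix disjoint sets $I_t\subset\{1,\dots,m\}$, one for each type $t$, with $|I_{P_j}|=3j-1$ and $|I_{J_j}|=3j-2$. A *slot* of type $t$ consists of one or more words. The digits in the entries $I_t$ of its first word are called *systematic*.

The *operand block* is over $\mathbb Z_8$ and has one slot of each type. The reduced first word is called $p_j$ in slot $P_j$ and $q_j$ in slot $J_j$. Slot $P_{45}$ has two further words, whose reductions are $\rho$ and $\sigma$. The block also has a word outside all slots, whose reduction is $\theta$.

We use the following *tests*, for all indices that stay within $1,\dots,45$. Here $x$ is one more word, and the arrow points to the *target* type.

- *Linear tests* (expression $\to$ target):
$$q_j\to P_j,\qquad p_j\to P_{j+1},\qquad q_j\to J_{j+1},$$
$$\rho\to P_1,\qquad p_{45}+\rho\to J_{45},\qquad \sigma^{1/4}\to P_1,\qquad p_{45}+\sigma\to J_{45}.$$
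- *Product tests* ((multiplier, operand) $\to$ target):
$$(p_i,p_j)\to P_{i+j},\qquad (q_i,p_j)\to J_{i+j},$$
$$(x,p_1)\to P_2,\qquad (x^2+x+p_1p_2+\theta,\ p_1)\to J_4.$$

The *mask block* is over $\mathbb Z_4$. It has a one-word slot for each test, whose type is the target. It also has a *copy slot* for each operand slot, with the same type and number of words. Let $\kappa_0$ be the number of its systematic digits, and put $\kappa=2\kappa_0$.

The state $S_k$ consists of the systematic digits of both blocks, and the input $X_k$ consists of their other digits. Together they form an operand block $a_k$ and a mask block $g_k$. The states $S_1,S_2$ are independent and uniform, and $S_3=S_1+S_2$. Encoder 1 has three further inputs: the word $x$, a binary vector $\xi$ as long as the mask block, and $X_0\in\mathbb F_2^\lambda$. The integer $\lambda$ is chosen later.

Define three binary vectors shaped like the mask block.

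- $\Lambda\bar g_1$ is $\bar g_1$ with each slot multiplied by a fixed element of $\mathbb F$. These elements have distinct minimal polynomials over $\mathbb F_2$.
- $\Phi(\bar a_1)$ contains, in a copy slot, the corresponding slot of $\bar a_1$. In the slot of a test with target $t$, it contains the first word of slot $t$ of $\bar a_1$. For a linear test, the expression evaluated on $\bar a_1$ is added to this word.
- $\Psi$ contains, in the slot of a product test, the multiplier evaluated on $(\bar a_1,x)$ times the operand taken from $\bar a_2$. It is zero elsewhere.

Note that $\Phi$ is additive, and that $\Psi$ is additive in $\bar a_2$. The *noise* is

$$Z=g_2+[\Lambda\bar g_1+\Phi(\bar a_1)]+2[\xi+\Psi]. \tag{2}$$

Write $Z$ as a string of $\zeta$ bits. Let $G$ be a uniform binary $\lambda\times\zeta$ matrix, drawn independently at each time and unknown to the encoders. The output is

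$$Y=\begin{cases}(G,\ X_0+GZ)&\text{if }X_1+X_2=X_3,\\ (G,\ \text{erasure})&\text{otherwise.}\end{cases}$$

We prove the theorem with $R^*=\lambda-\kappa$.

### B. Direct part

Let $\ell=2^{16}$, so that $|\mathbb F|=\ell^2$. The $i$-th field of the Garcia–Stichtenoth tower [12] has degree $\ell^{i-1}$ over the rational function field and genus at most $\ell^i$. There are $\ell^2-\ell$ rational places that split completely, and each step of the tower is an elementary abelian 2-extension.

Refine the steps into quadratic ones, as in [13]. By the Hurwitz formula, for each $a\ge0$ we obtain a function field over $\mathbb F$ of genus $g\le\ell2^a$ with at least $(\ell-1)\ell2^a$ rational places. Choose $a$ with $n/2<\ell2^a\le n$. Then $g\le n$, and there are more than $mn$ rational places. For large $n$ there is also a place $\Pi$ of degree $n$ [14, Cor. 5.2.10].

- *Codebooks.* Fix a rational place $Q$, and put $D_j=((3j-1)n+g-1)Q$. Define the Riemann–Roch spaces $P_j=\mathcal L(D_j)$ and $J_j=\mathcal L(D_j-\Pi)$. Their dimensions over $\mathbb F$ are $(3j-1)n$ and $(3j-2)n$. Since $D_i+D_j\le D_{i+j}$, we have $P_iP_j\subset P_{i+j}$ and $J_iP_j\subset J_{i+j}$. Reduction at $\Pi$ maps each $P_j$ onto the residue field, with kernel $J_j$. Let $e$ be an $\mathbb F$-linear right inverse of the reduction on $P_1$.

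  Evaluate these functions at $mn$ rational places other than $Q$. A nonzero function has fewer than $135n$ zeros, and $\sum_t|I_t|=6075$. So we can successively choose disjoint information sets for the 90 codes. We label the places so that the information set of type $t$ is $I_t\times\{1,\dots,n\}$.

  Use these systematic codes in all slots. In the two three-word slots, append $\rho=e(p)$ and $\sigma=e(p^{1/4})^4$, where $p$ is the residue of the first word. Both are $\mathbb F$-linear in $p$. Write all encoders as 0/1 matrices, and read them over $\mathbb Z_8$ or $\mathbb Z_4$. The mask blocks then range over a group $\mathcal C$ of size $2^{n\kappa}$. Its reduction $C$ is the product of the slot codes.

  Finally, draw a codeword $X_0^n(m_1)$ uniformly for each message.

- *Encoders.* All three encoders apply these matrices to their states and take $\theta=0$, so no erasure occurs. We have $\Lambda\bar g_1+\Phi(\bar a_1)\in C$. Encoder 1 chooses $\xi$ so that $[\Lambda\bar g_1+\Phi(\bar a_1)]+2[\xi]\in\mathcal C$. It looks for $x\in P_1$ such that $x^2+x+p_1p_2+\theta$ vanishes at $\Pi$, and takes $x=0$ if there is none. It sends $X_0^n(m_1)$.

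- *Decoder.* It looks for the unique $m_1$ such that the output is explained by $X_0^n(m_1)$ and some noise sequence in $\mathcal C$.

*Analysis of the error probability.* If the root $x$ exists, then $\Psi\in C$, and hence $Z^n\in\mathcal C$. A wrong message explains the output with probability at most $2^{n\kappa-n\lambda}$. This causes a vanishing error when $R<R^*$.

The root exists if and only if the residue of $p_1p_2+\theta$ has absolute trace zero. The residues of $p_1$ and $p_2$ are independent and uniform, so this event has probability greater than 1/2. This proves (b).

For (c), encoder 1 tells encoder 3 the trace of $p_1p_2$. If it is 1, both of them set $\theta$ to a fixed element of $P_1$ whose residue has trace 1. Encoder 2 keeps $\theta=0$. The relation $X_1+X_2=X_3$ is preserved, and a root always exists.

### C. Converse part: reduction to affine encoders

Call encoders 1 and 2 *affine* if $X_k^n=L(S_k^n)+c_k$ for $k=1,2$, with one group homomorphism $L$ and constants $c_k$. The inputs $x^n,\xi^n$ may be arbitrary functions of $S_1^n$.

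**Proposition 1.** *There is $\gamma>0$, independent of $n$ and $\lambda$, such that $H(Z^n)\ge(\kappa+\gamma)n-1$ for all affine encoders.*

We first deduce (a). We use the linearity test [15]: if a map $f$ between finite abelian groups satisfies $f(s+s')=f(s)+f(s')$ except with probability $\delta<1/6$, then it differs from a homomorphism on at most a fraction $2\delta$ of its inputs.

Take any code, and fix the messages and a time $i$. Write $X_{k,i}=f_k(S_k^n)$, and let $\alpha_i$ be the erasure probability. Draw $s_0,s_0',s,s'$ uniformly. Except with probability $4\alpha_i$, there is no erasure at any of the four state pairs in $\{s_0,s_0+s\}\times\{s_0',s_0'+s'\}$. Fix $s_0,s_0'$ for which this bound still holds, and put

$$f(s)=f_3(s_0+s_0'+s)-f_3(s_0+s_0').$$

When none of the four pairs is erased,

$$f(s+s')=f(s)+f(s'),\quad f_1(s_0+s)=f_1(s_0)+f(s),\quad f_2(s_0'+s')=f_2(s_0')+f(s').$$

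So if $\alpha_i<1/24$, each of $f_1,f_2$ agrees with a translate of the same homomorphism except with probability $12\alpha_i$. If $\alpha_i\ge1/24$, use the zero homomorphism.

Let $\tilde Z^n$ be the noise produced by the resulting affine encoders, with $x^n,\xi^n$ unchanged. Let $Z_i'$ be $Z_i$, or an erasure symbol when an erasure occurs. Then $\Pr(Z_i'\ne\tilde Z_i)\le25\alpha_i$.

Let $M=(M_1,M_2,M_3)$, and let $\alpha$ be the erasure probability averaged over times and messages. The function $F(\beta)=h(\min\{\beta,1/2\})+\beta\zeta$ is concave and increasing. Proposition 1 and Fano's inequality give

$$H(Z'^n|M)\ge(\kappa+\gamma)n-1-nF(25\alpha). \tag{3}$$

Next we show that $X_0$ cannot be used to cancel the noise. For fixed messages, write $X_0^n$ as a function of $Z'^n$ and a random variable $U$, with $Z'^n,U,G^n$ independent. Given $(Y^n,U)$, list all sequences that could be $Z'^n$. They have the correct erasure pattern. A sequence that differs from the true one at $d$ times is listed with probability at most $2^{-\lambda d}$ over $G^n$. So the expected list size is at most $(1+2^{\zeta-\lambda})^n$, and

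$$H(Y^n|G^n,M)\ge I(Z'^n;Y^n|G^n,U,M)\ge H(Z'^n|M)-n\log(1+2^{\zeta-\lambda}). \tag{4}$$

Also $H(Y^n|G^n)\le n(h(\alpha)+(1-\alpha)\lambda)$. By (3), (4) and Fano's inequality, the sum capacity is at most

$$R^*-\gamma+\log(1+2^{\zeta-\lambda})+\max_{0\le\alpha\le1}\{h(\alpha)+F(25\alpha)-\lambda\alpha\}.$$

The last two terms tend to zero as $\lambda\to\infty$. Fixing a large $\lambda$ proves (a).

### D. From low entropy to an approximate ring

We now prove Proposition 1. Put $r=H(Z^n)-\kappa n+1$ and $\nu=32n$. We must show that $\nu=O(r)$, where all implied constants are absolute.

A sequence of $n$ words is an element of the commutative $\mathbb F_2$-algebra $\mathcal W=\mathbb F^{mn}$. Dimensions in this subsection are over $\mathbb F_2$. We use the following notation for subspaces.

- $U\lesssim W$ means $\dim((U+W)/W)=O(r)$.
- A subspace is *large* if its codimension is $O(r)$.
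- $UW$ is the span of all products, and $U^{[4]}=\{u^4:u\in U\}$.

Let $u_k$ and $v_k$ be the reductions of the mask part and the operand part of $S_k^n$. A homomorphism $\mathbb Z_4\to\mathbb Z_8$ has even values. Hence, up to constants,

$$\bar a_k=L_av_k,\qquad \bar g_k=L_gu_k+L'v_k,$$

for binary linear maps $L_a,L_g,L'$. The systematic part of $L'$ is zero.

Let $\mathcal C$ be the group of mask blocks generated, under the linear part of the encoder, by the mask states alone. Let $C=\operatorname{im}L_g$ be its reduction. Then $|\mathcal C|=2^{\kappa n}$ and $\dim C=\kappa_0n$. Because the encoder is systematic, $2[w]\in\mathcal C$ implies $w\in C$.

Given $S_1^n$ and the operand part of $S_2^n$, the noise is uniform on a coset of $\mathcal C$. Therefore $r\ge1$ and $H(Z^n|\bar Z^n)\ge\kappa_0n$. It follows that $H(\bar Z^n)\le\kappa_0n+r$.

*The linear tests.* By (2), $\bar Z^n$ is uniform on a coset of

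$$C+\Lambda C+\operatorname{im}L'+\operatorname{im}(\Lambda L'+\Phi L_a).$$

Thus this space is $\lesssim C$. Since $\operatorname{im}L'\cap C=0$, the rank of $L'$ is $O(r)$. Hence $\operatorname{im}(\Phi L_a)\lesssim C$.

The projection onto each mask slot is a polynomial in $\Lambda$ of bounded degree. Since $\Lambda C\lesssim C$, the direct sum of the slot projections $C_\tau$ of $C$ is $\lesssim C$. Each $C_\tau$ has a full systematic part. Therefore $\dim C_\tau=|I_t|\nu+O(r)$ for a slot $\tau$ of type $t$.

The copy slots give the same dimension for each slot projection of $\operatorname{im}L_a$. Consequently, the block of $L_a$ that maps the state of one slot to the words of a different slot has rank $O(r)$.

From now on, $P_j$ and $J_j$ denote the images under $L_a$ of the words $p_j$ and $q_j$. Consider a test $\tau$ with target $t$, and vary only the state of slot $t$. No linear expression involves its own target slot, so the space named $t$ is $\lesssim C_\tau$. The dimensions agree up to $O(r)$, so the reverse relation also holds. Now vary all states. The image of each linear expression is then $\lesssim$ its target space. This gives:

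**(A)** $\dim P_j=(3j-1)\nu+O(r)$, $\dim J_j=(3j-2)\nu+O(r)$ and $J_j\lesssim P_j$. For $i\le j$, $P_i\lesssim P_j$ and $J_i\lesssim J_j$.

**(B)** $P_{45}\lesssim P_1+J_{45}$ and $P_{45}\lesssim P_1^{[4]}+J_{45}$.

*The product tests.* Given $S_1^n=s$, the noise is a translate of a homomorphic image of $S_2^n$. Let $2^{r(s)}$ be the size of this image modulo $\mathcal C$. Then $H(Z^n|S_1^n=s)=\kappa n+r(s)$, so the average of $r(s)$ is at most $r$.

Subtract the homomorphisms belonging to $s$ and $s'$. Only the term $2[\Psi]$ survives. So, for a product test with multiplier $y$ and operand $p_j$, the space $(y(s)+y(s'))P_j$ has dimension at most $r(s)+r(s')+O(r)$ modulo the target space. Take $s'=s+d$ with $d$ fixed, and average over $s$. We obtain:

**(C)** $uP_j\lesssim P_{i+j}$ for every $u\in P_i$, and $uP_j\lesssim J_{i+j}$ for every $u\in J_i$.

The cross-slot blocks of $L_a$ have rank $O(r)$, and $P_1\lesssim P_2$. So there is a large subspace $B\subset P_1$ with the following property. For any $b,b'\in B$, there are state differences $d,d'$ that change $(p_1,p_2)$ by $(b,0)$ and $(0,b')$, respectively.

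Sum the multipliers of the last two tests over the four states $s,s+d,s+d',s+d+d'$. Squaring is additive, the affine word $\theta$ sums to zero, and $p_1p_2$ sums to $bb'$. By averaging, some $s$ makes the sum of the four values of $r(\cdot)$ at most $4r$. Hence:

**(D)** For all $b,b'\in B$ there is $x\in\mathcal W$ with $xP_1\lesssim P_2$ and $(x^2+x+bb')P_1\lesssim J_4$.

This step uses the exact uniformity of the state. It would fail if the state were conditioned on the existence of a root.

### E. From the approximate ring to a finite field

It remains to show that (A)–(D) force $\nu=O(r)$. Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$. The first lemma uses the classical generic-rank argument of Flanders [17].

**Lemma 1.** *Let $A,U,W$ be finite-dimensional subspaces of a commutative $\mathbb K$-algebra. Suppose that $uA$ has dimension at most $\delta$ modulo $W$ for every $u\in U$. Then there is $A'\subset A$, of codimension at most $\delta$, such that $A'U$ has dimension at most $\delta$ modulo $W$ and $A'^2U\subset AW$.*

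*Proof.* Choose $u_0\in U$ for which the map $a\mapsto u_0a\bmod W$ on $A$ has maximal rank. Let $A'$ be its kernel. We claim that $A'U\subset W+u_0A$.

Otherwise, take $a\in A'$ and $u\in U$ with $ua\notin W+u_0A$. Take $a_i\in A$ such that the $u_0a_i$ form a basis of $u_0A$ modulo $W$. The vectors $(u_0+tu)a_i$ and $ua$ are independent modulo $W$ at $t=0$, hence also for some $t\ne0$. Since $(u_0+tu)a\equiv tua$, this contradicts maximality.

Finally, $A'^2U\subset A'W+(u_0A')A\subset AW$. ∎

**Lemma 2.** *Let $\mathcal O$ be a finite-dimensional commutative $\mathbb K$-algebra, and let $\delta=\dim\{y:y^2=0\}$. Then the nilradical of $\mathcal O$ has dimension at most $4\delta$.*

*Proof.* The set $N=\{y:y^2=0\}$ is an ideal. Lemma 1, applied to $(\mathcal O,N,0)$, gives $A'$ of codimension at most $\delta$ with $A'^2N=0$.

Let $y\in A'$ be nilpotent, and let $k$ be least with $y^k=0$. Then $y^{\lceil k/2\rceil}\in N$, so $k\le\lceil k/2\rceil+2$. Thus $k\le5$, and $y^8=0$. The kernel of the third iterate of the squaring map has dimension at most $3\delta$. ∎

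**Step 1: extension of scalars.** In Steps 1–3, all spaces are extended to $\mathbb K$. Properties (A) and (B) persist.

Property (C) also persists. Suppose a linear space of binary matrices has ranks at most $\delta$, and a $k\times k$ minor is nonzero as a polynomial. This minor has degree $k$ and vanishes to order at least $k-\delta$ at every binary point. The average order of vanishing of a nonzero degree-$k$ polynomial over binary points is at most $k/2$ [16]. So $k\le2\delta$.

By (A), each $P_j$ has dimension $\nu+O(r)$ modulo $J_j$. By (B), both $P_1$ and $P_1^{[4]}$ have dimension at least $\nu-O(r)$ modulo $J_{45}$. Comparing dimensions gives

$$P_j\lesssim P_1+J_j,\qquad P_j\cap J_{45}\lesssim J_j. \tag{5}$$

Suppose that $U_0,\dots,U_j$ are subspaces, $j\le6$, with $uP_5\lesssim U_{i+1}$ for all $u\in U_i$. Then some large $A'\subset P_5$ satisfies $A'^jU_0\lesssim U_j$. For $j=1$ this is Lemma 1. For $j\ge2$, choose $A''$ with $A''^{j-1}U_1\lesssim U_j$ by induction. Lemma 1 then gives a large $A'\subset A''$ with $A'^2U_0\subset A''U_1$, which proves the claim.

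Apply the claim to the initial segments of $P_5,P_{10},P_{15}$ and of $J_{15},J_{20},\dots,J_{45}$. Intersect the resulting subspaces and adjoin the element 1. With $J=J_{15}$, we obtain a space $A\ni1$ such that

$$P_5\lesssim A,\qquad A^3\lesssim P_{15}\lesssim A+J,\qquad A^6J\lesssim J_{45}. \tag{6}$$

**Step 2: an exact algebra.** Put $J'=A^5J$ and $N=A^2\cap J'$. By (5) and (6),

- $uA\lesssim A+J$ for $u\in A^2$;
- $uA\subset A^3\cap A^6J\lesssim J$ for $u\in N$.

Two applications of Lemma 1 give a large $A_0\subset A$ with

$$A_0^2A^2\subset A^2+AJ,\qquad A_0^2N\subset AJ. \tag{7}$$

Write $\langle u\rangle$ for the class of $u$ modulo $J'$. The space $\mathcal M=\langle A^2\rangle$ has dimension at most $\nu+O(r)$. Put $\mathcal X=\mathbb K+A_0^2$, a subspace of $A^2$. By (7), each $y\in\mathcal X$ defines an endomorphism $T_y\langle u\rangle=\langle yu\rangle$ of $\mathcal M$, for $u\in A^2$.

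When we compose up to three such maps, the discarded terms lie in $AJ$, $A^3J$ and $A^5J$. All of these are contained in $J'$. Hence

$$T_yT_z\langle u\rangle=\langle yzu\rangle,\qquad T_wT_yT_z\langle u\rangle=\langle wyzu\rangle\qquad(w,y,z\in\mathcal X).$$

In particular, the maps $T_y$ commute. Let $\mathcal O$ be the algebra they generate, modulo the annihilator of $\langle1\rangle$. Evaluation at $\langle1\rangle$ identifies $\mathcal O$ with a subspace of $\mathcal M$. In $\mathcal O$, a product of up to three classes of elements of $\mathcal X$ is the class of their product.

For $z\in A_0\cap P_1$, we have $\langle z^2\rangle^2=\langle z^4\rangle$. Since $J'\lesssim J_{45}$, these classes span at least $\nu-O(r)$ dimensions. So the kernel of squaring on $\mathcal O$ has dimension $O(r)$. By Lemma 2, the nilradical has dimension $O(r)$ as well. The nilradical is the common kernel of the algebra homomorphisms $\psi_i:\mathcal O\to\mathbb K$.

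**Step 3: evaluation maps.** Let $V$ be the span of $1$, $B$ and $J_4$. By (C), $uB\lesssim P_5\lesssim A_0$ for $u\in V$, and $uB\lesssim J$ for $u\in J_4$. Two more applications of Lemma 1 give a subspace $A_1\subset A_0\cap B$, large in $B$, with

$$A_1^2V\subset A_0^2,\qquad A_1^2J_4\subset AJ.$$

Discard each $\psi_i$ that vanishes on all $\langle z^2\rangle$ with $z\in A_1$. For each remaining $i$, choose $z_i\in A_1$ with $\psi_i\langle z_i^2\rangle=1$, and define

$$\chi_i(u)=\psi_i\langle z_i^2u\rangle,\qquad u\in V.$$

Then $\chi_i(1)=1$ and $\chi_i(J_4)=0$. Moreover, for $u_l,v_l\in V$,

$$\sum_lu_lv_l=0\quad\Longrightarrow\quad\sum_l\chi_i(u_l)\chi_i(v_l)=0. \tag{8}$$

In particular, $\chi_i(uv)=\chi_i(u)\chi_i(v)$ whenever $u,v,uv\in V$.

For $w\in A_1$, we have $\chi_i(w)^2=\psi_i\langle z_i^4w^2\rangle=\psi_i\langle w^2\rangle$. The classes $\langle w^2\rangle$ span at least $\nu-O(r)$ dimensions, because their squares do. The nilradical has dimension $O(r)$. Therefore the map $\chi=(\chi_1,\chi_2,\dots)$ has rank at least $\nu-O(r)$ on $B$.

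**Step 4: finite fields.** We return to the spaces over $\mathbb F_2$. The $\mathbb F_2$-space $E=\chi(B)$ has dimension at least $\nu-O(r)$. Define

$$E_i=\{y_i:\ y\in E,\ y_1=\dots=y_{i-1}=0\}\subset\chi_i(B)\subset\mathbb K.$$

With $d_i=\dim E_i$, we have $\sum_id_i=\dim E$. For $c\in\mathbb K$, put $\Delta_i(c)=\dim(E_i+cE_i)-d_i$. Both $\Delta_i(c+c')$ and $\Delta_i(cc')$ are at most $\Delta_i(c)+\Delta_i(c')$, and $\Delta_i(1/c)=\Delta_i(c)$ for $c\ne0$.

By (5), $P_2\lesssim V$. So for $b\in B$, a large subspace of $w\in B$ satisfies $bw\in V$. By (8), it follows that $\chi(b)E\lesssim E$. Counting dimensions one coordinate at a time gives

$$\sum_i\Delta_i(\chi_i(b))\le\dim(E+\chi(b)E)-\dim E=O(r).$$

By subadditivity, the maximum of $\Delta_i$ on $\chi_i(B)$ is at most twice its average. Call $i$ *good* if this maximum is less than $d_i/4$. Averaging over $b$ shows that the indices that are not good have total $d_i$ equal to $O(r)$.

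For good $i$ we use the ratio argument familiar from sum-product estimates [18]. Let $\mathbb K_i$ be the set of ratios $e/e'$ with $e,e'\in E_i$ and $e'\ne0$. Its elements have $\Delta_i<d_i/2$. Conversely, every $c$ with $\Delta_i(c)<d_i$ lies in $\mathbb K_i$, because $E_i\cap cE_i\ne0$ when $c\neq0$.

Thus $\mathbb K_i$ is closed under sums and products. It is a finite field containing $\chi_i(B)$, and it has fewer than $2^{2d_i}$ elements. So $\chi_i(B)$ has more than half the dimension of $\mathbb K_i$. The trace form of $\mathbb K_i$ over $\mathbb F_2$ is nondegenerate, so it cannot vanish on $\chi_i(B)\times\chi_i(B)$. Therefore

$$\operatorname{Tr}\big(\chi_i(b)\chi_i(b')\big)=1\quad\text{for at least }1/4\text{ of the pairs }(b,b')\in B\times B. \tag{9}$$

Now fix $b,b'$ and take $x$ from (D). Let $B'$ consist of all $w\in B$ with $xw,bw,b'w\in V$ and $(x^2+x+bb')w\in J_4$. It is large in $B$. For $w\in B'$,

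$$(xw)^2+(xw)w+(bw)(b'w)=w\cdot(x^2+x+bb')w.$$

Suppose that $i$ is good and $\chi_i(w)\ne0$. By (8), the element $\omega=\chi_i(xw)/\chi_i(w)$ of $\mathbb K_i$ satisfies $\omega^2+\omega=\chi_i(b)\chi_i(b')$. Then the trace in (9) is zero.

So every good $i$ at which the trace is 1 has $\chi_i(B')=0$. The total $d_i$ of such indices is at most $\dim E-\dim\chi(B')=O(r)$. Averaging over $(b,b')$ and using (9), the good indices also have total $d_i$ equal to $O(r)$.

Hence $\nu=O(r)$. This proves Proposition 1 and Theorem 1. ∎

## III. Special Cases

The gain from cooperation in Theorem 1(c) cannot occur in the two-user model of [1]. It also cannot occur for the two state structures singled out there, with any number of users. Both proofs replace the conference by small local changes to the encoders' *data*, meaning their state symbols and message bits.

**Lemma 3.** *Fix a channel and a rate tuple. Suppose that for every $\eta>0$ there are arbitrarily large $n$ with the following property. Using shared randomness but no conference, the encoders compute substitutes $(\tilde M_k,\tilde S_k^n)$ for their data, and channel inputs, such that:*

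*(i) the expected Hamming distance between the data and the substitutes is at most $\eta n$;*

*(ii) if the channel were driven by the substitute states, $\tilde M$ could be decoded with error probability at most $\eta$.*

*Then the rate tuple is in the capacity region.*

*Proof.* Let $\tilde Y^n$ be the output under the substitute states. Couple it with $Y^n$ so that they agree whenever the states agree. By Fano's inequality,

$$H(M|Y^n)\le H(\tilde Y^n|Y^n)+H(\tilde M|\tilde Y^n)+H(M|\tilde M)\le n\delta(\eta)+1,$$

where $\delta(\eta)\to0$ as $\eta\to0$. Let $\Omega$ be the shared randomness. For every set $T$ of users,

$$I(M_T;Y^n|M_{T^c},\Omega)\ge n\sum_{k\in T}R_k-n\delta(\eta)-1.$$

Apply the ordinary MAC coding theorem to the channel from $(M_1,\dots,M_K)$ to $Y^n$, with time-sharing variable $\Omega$. ∎

We also use Marton's inequality [19]. If $\pi$ is a product law on $N$ coordinates, any law $\mu$ can be coupled with $\pi$ at expected Hamming distance at most $\sqrt{ND(\mu\|\pi)}$. Finally, each conference transcript is produced exactly by a product set of the encoders' data.

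### Case I. Two users

**Theorem 2.** *For $K=2$ and any channel (1), a conference whose number of bits is bounded independently of $n$ does not enlarge the capacity region.*

For a function $f$ on a product space, let $f=\sum_Sf_S$ be its orthogonal (Efron–Stein) decomposition. Put $\operatorname{Inf}_i^{d}(f)=\sum_{S\ni i,\,|S|\le d}\|f_S\|^2$.

We use the following consequence of Mossel's Gaussian bounds [20]. Let $(V_i,W_i)$ be independent pairs, each having connected bipartite support and atoms of probability at least $\beta>0$. For every $\mu>0$ there are $c,\tau>0$ and $d$, depending only on $\beta,\mu$, with this property: if $f,g$ take values in $[0,1]$, have means at least $\mu$, and satisfy $\min\{\operatorname{Inf}_i^d(f),\operatorname{Inf}_i^d(g)\}\le\tau$ for all $i$, then $\mathbb E f(V)g(W)\ge c$.

*Proof.* Take codes with a conference of $b$ bits and $P_e^{(n)}\to0$. Pair each message bit with a constant for the other user. The data then consist of $O(n)$ independent pairs $(V_{1i},V_{2i})$, with a joint law $\pi$. Some transcript corresponds to a product set $A_1\times A_2$ of probability at least $p=2^{-b}$.

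Fix a small $\eta>0$. We construct substitutes at expected distance $O(\eta n)+o(n)$. They will lie in $A_1\times A_2$ with probability at least $1-4\eta$, and their law will be at most $\Gamma\pi$ for a constant $\Gamma$ independent of $n$. Running the code with the chosen transcript then has error at most $4\eta+\Gamma P_e^{(n)}$, and Lemma 3 applies.

*The common part.* Let $Q_i$ be the connected component of the support that contains $(V_{1i},V_{2i})$. Both encoders know it. The set of sequences $Q$ with $\pi(A_1\times A_2|Q)\ge p/2$ has probability at least $p/2$.

Using shared randomness and Marton's coupling, the encoders replace $Q$ by a sample conditioned on this set. This changes $O(\sqrt n)$ coordinates on average. At those coordinates they use a shared sample of the pair from the new component. The resulting law is at most $(2/p)\pi$. From now on we condition on $Q$, so that all supports are connected.

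*Influential coordinates.* Given $d$ and $\tau$, we find a bounded set of coordinates and an assignment to them with two properties. Each restricted set $A_k$ has probability at least $p/4$, and its indicator has all influences $\operatorname{Inf}_i^d$ at most $\tau$. This is a regularity argument as in [21].

For each indicator, consider $\sum_S2^{-|S|}\|f_S\|^2$, where $f$ is its restriction, and average this over the assignments. The result lies in $[0,1]$ and does not decrease when more coordinates are fixed. Fixing a coordinate of influence greater than $\tau$ increases the term of that assignment by at least $2^{-d}\tau$.

As long as the assignments having such a coordinate have probability at least $p/4$, add one such coordinate for each of them. This stops after boundedly many rounds. The assignments under which $A_1\times A_2$ has probability at least $p/4$ have total probability at least $p/4$. So one of them has small influences. The encoders overwrite these coordinates with it, which multiplies the bound on the law by a constant.

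*Resampling.* Using shared randomness, give each remaining coordinate the label 1, 2 or 0, with probabilities $\eta,\eta,1-2\eta$. At label 1, encoder 2 uses a shared fresh sample of $V_{2i}$, and encoder 1 draws $V_{1i}$ from the conditional law. Label 2 is symmetric.

Encoder $k$ draws $l$ independent fillings of its label-$k$ coordinates. It uses the first filling that puts its data in $A_k$, or the last filling if none does. Each fixed pair of fillings has the unmodified joint law, so this multiplies the bound on the law by at most $l^2$.

It remains to show that encoder 1 usually succeeds. Let $W_i$ consist of the label, together with $V_{2i}$ if the label is 1 and $V_{1i}$ otherwise. The pair $(V_{1i},W_i)$ has connected support. Take $c,\tau,d$ from Mossel's bound with $\mu=\min\{p/4,\eta\}$, and use these $\tau,d$ in the previous step.

The event $F=\{\Pr(A_1|W)<c/2\}$ satisfies $\Pr(A_1\cap F)\le c/2$. So Mossel's bound forces $\Pr(F)<\eta$. Encoder 1 therefore fails with probability at most $\eta+(1-c/2)^l$, which is at most $2\eta$ for a large constant $l$. The same holds for encoder 2. ∎

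### Case II. Single state and independent states

Call the states *nested* if they are built from independent components, where each $S_k$ consists of the components known to user $k$, and the sets of users knowing any two components are either disjoint or comparable by inclusion. Identical states and independent states are both nested.

**Theorem 3.** *For any $K$ and nested states, a conference of $o(n)$ bits does not enlarge the capacity region.*

*Proof.* Regard each message as a component known to one user, and merge components known to the same set of users. Inclusion of these sets arranges the components in a forest. Each user knows the components on one path starting at a root.

Given the transcript $T$, the law of the data is the product law restricted to a product set. So, given $T$ and its ancestors, each component is independent of its non-descendants.

The encoders draw $T$ using shared randomness, and generate substitutes from the roots downward. The users who know a component also know the substitutes of its ancestors. They use Marton's coupling to move the component to its conditional law given $T$ and those substitutes.

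The transcript and the substitutes have exactly the joint law of the original code. By the chain rule, the expected divergences sum to at most $H(T)=o(n)$. So the expected Hamming distance is $o(n)$, and Lemma 3 applies. ∎

Theorems 1 and 2 show that a bounded conference can increase the capacity of a channel (1) exactly when $K\ge3$; for $K>3$, add idle users. Theorem 2 does not give a strong converse for two users, since the event of correct decoding need not be a product set. That question remains open.
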